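\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scl}{sc\ell}
\newcommand{\tood}{\rightsquigarrow}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{A Short Proof of Consistency and Asymptotic Normality\\ for Stochastic Composite Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic composite likelihood saves computation by evaluating a random selection of conditional likelihoods on each observation. We give a short proof of the main result of Dillon and Lebanon, that its maximizer is consistent and asymptotically normal. Both conclusions come from one identity, which expresses the fact that conditional probabilities sum to one. The proof uses no uniform law of large numbers, no likelihood equation and no second derivative of the model. The original statement needs two corrections, and we show by examples that they cannot be omitted. The argument also gives the robustness results for misspecified models.
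\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X^{(1)},\ldots,X^{(n)}$ be independent $m$-dimensional observations from $p_{\theta_0}$, where $\theta_0\in\Theta\subset\R^r$. In regular models the maximum likelihood estimator (mle) converges to $\theta_0$ almost surely, and its error multiplied by $\sqrt n$ has a normal limit. In a Markov random field, however, the likelihood may be too expensive to evaluate. Dillon and Lebanon \cite{DL} replace it with the stochastic composite loglikelihood (scl), a weighted sum of randomly selected conditional loglikelihoods. Their main result, Propositions 1 and 2 of \cite{DL}, is that the scl maximizer keeps both properties of the mle, with an explicit asymptotic variance.\footnote{Statement numbers, and the corrections below, refer to the arXiv text of March 2010.}

In this paper we derive that result from an exact identity of the form
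\[
\scl_n(\theta)-\scl_n(\theta_0)=\sum \delta_n\,t_\theta-\sum w\,(e^{t_\theta}-1-t_\theta).
\]
The sums are finite, $t_\theta$ is a vector of log probability ratios, $w$ is a fixed positive vector, and $\delta_n$ is a vector of centered empirical frequencies. At a maximizer the left side is nonnegative, so $\delta_n\to0$ forces $t_\theta\to0$. This gives consistency. The right side is then approximately quadratic in $\theta$, and completing the square gives normality.

As printed, the two propositions of \cite{DL} are false (Section~\ref{sec:examples}). We prove them with the following corrections.
\begin{enumerate}
\item The middle factor of the asymptotic variance must contain the selection indicators $Z_j$, where \cite{DL} has their means $\lambda_j$.
\item Identifiability does not prevent maximizers from escaping to the boundary of $\Theta$ or to infinity. Under the original hypotheses, we show that escape is the only way for consistency to fail. It is excluded by the separation condition that \cite{DL} imposes in its Proposition 3. That condition holds automatically for Markov random fields when the components include a pseudo likelihood of any order or the full likelihood.
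\end{enumerate}
In all other respects our hypotheses are the same or weaker. The components, the weights and the joint law of the indicators are arbitrary. The set $\Theta$ need not be bounded or convex, and smoothness is reduced to continuity together with one derivative at $\theta_0$.

\section{Related Work}\label{sec:related}

The scl extends the pseudo likelihood of Besag \cite{Besag} and the composite likelihood of Lindsay \cite{Lindsay}. The proofs in \cite{DL} follow the textbook route \cite{Ferguson,Vaart}. Consistency comes from a Kullback--Leibler lemma and a uniform strong law on compact sets. Normality comes from expanding the likelihood equation, proving that the Hessian converges at a random intermediate point, and evaluating its limit by the information identity. Recent work on randomized composite likelihood still uses an argmax argument followed by a score expansion \cite{BCC}. Our identity replaces all of these steps. Our only probabilistic inputs are the ordinary strong law, the central limit theorem and Slutsky's lemma.

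The closest work in method is that of Rao \cite{Rao} and Birch \cite{Birch} on the multinomial mle. We take from it the use of cell frequencies, the separation condition, and Birch's observation that one derivative at the true parameter suffices. That approach studies the divergence between observed and fitted frequencies, which is bounded from below and then expanded in both arguments. In our identity the data enter linearly, and only the one-variable function $e^t-1-t$ has to be bounded or expanded. Conditioning, weighting and random selection cost no additional step.

Several other ingredients are classical. Writing a divergence as a sum of nonnegative terms is standard \cite{Csiszar}. Pollard \cite{Pollard} explains how, in Le Cam's theory, normalization produces a quadratic expansion from a first derivative. Comparing an estimator with the maximizer of a quadratic is the last step in the proof of \cite[Theorem 5.23]{Vaart}. None of these results is assumed below.

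We do not claim the corrected variance as new. It agrees with Corollary 1 of \cite{DL} when that corollary is specialized to a correct model. Variance due to the sampling of components also appears in \cite{MKR,ABCM}.

\section{Stochastic Composite Likelihood}\label{sec:scl}

We work in the setting of \cite[Appendix A]{DL}. The vector $X=(X_1,\ldots,X_m)$ takes values in a finite set $\mathcal X$, the set $\Theta\subset\R^r$ is open, and $p_\theta(x)>0$ for all $x\in\mathcal X$ and $\theta\in\Theta$. We write $X_A$ for the coordinates of $X$ indexed by $A$.

\begin{defn}
For $j=1,\ldots,k$, fix a weight $\beta_j>0$ and disjoint sets $A_j,B_j\subset\{1,\ldots,m\}$ with $A_j\ne\emptyset$. Put
\[
S_\theta(j,x)=\log p_\theta(x_{A_j}\mid x_{B_j}).
\]
Let $Z^{(1)},Z^{(2)},\ldots$ be iid copies of a vector $Z\in\{0,1\}^k$, independent of the data, with $\lambda_j=\E Z_j>0$. The scl function is
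\[
\scl_n(\theta)=\frac1n\sum_{i=1}^n m_\theta(X^{(i)},Z^{(i)}),
\qquad
m_\theta(x,z)=\sum_{j=1}^k\beta_jz_jS_\theta(j,x).
\]
\end{defn}

Components with $\beta_j\lambda_j=0$ contribute nothing and are left off the list. The coordinates of $Z$ may be dependent. Every maximizer of $\scl_n$ over a set containing $\theta_0$ belongs to
\[
L_n=\{\theta\in\Theta:\scl_n(\theta)\ge\scl_n(\theta_0)\},
\]
so we state consistency for arbitrary points of $L_n$. There are finitely many samples of size $n$, so any rule that chooses a maximizer from the sample is measurable.

\section{Consistency and Asymptotic Variance of $\hat\theta_n$}\label{sec:stat}

This section states the main result. Propositions 1--4 are numbered as their counterparts in \cite{DL}, and their proofs are in Appendix~\ref{sec:proofs}.

\begin{defn}\label{def:id}
The parameter $\theta_0$ is \emph{identifiable} if $S_\theta=S_{\theta_0}$ implies $\theta=\theta_0$. It is \emph{separated} if $S_{\theta_n}\to S_{\theta_0}$ implies $\theta_n\to\theta_0$.
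\end{defn}

The first condition is the identifiability assumption of \cite{DL}, in the form in which it is used there.

\begin{prop}\label{prop:cons}
Let $p_\theta(x)$ be continuous in $\theta$ and let $\theta_0$ be identifiable. With probability 1, the following hold for every sequence $\theta_n\in L_n$.
\begin{enumerate}
\item[(a)] The fitted conditionals converge: $S_{\theta_n}\to S_{\theta_0}$.
\item[(b)] $\theta_n\to\theta_0$ if and only if the sequence stays in a compact subset of $\Theta$.
\item[(c)] If $\theta_0$ is separated, then $\theta_n\to\theta_0$, and $\scl_n$ attains its maximum over $\Theta$ for all large $n$.
\end{enumerate}
\end{prop}

Call $\hat\theta_n$ a \emph{consistent maximizer} if $\hat\theta_n\to\theta_0$ in probability and, with probability tending to 1, it maximizes $\scl_n$ over a fixed neighborhood $U\subset\Theta$ of $\theta_0$. Part (b) provides one for every compact neighborhood $U$, with no hypothesis beyond those of \cite{DL}. Part (c) provides one for $U=\Theta$.

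\begin{prop}\label{prop:normal}
Let $p_\theta(x)$ be differentiable at $\theta_0$, and put
\begin{equation}\label{eq:HS}
H=\sum_{j=1}^k\beta_j\lambda_j\Var\big(\nabla S_{\theta_0}(j,X)\big),
\qquad
\Sigma=\Var\Big(\sum_{j=1}^k\beta_jZ_j\nabla S_{\theta_0}(j,X)\Big).
\end{equation}
If $\Upsilon=H^{-1}$ exists, then every consistent maximizer satisfies
\[
\sqrt n\,(\hat\theta_n-\theta_0)\tood N(0,\Upsilon\Sigma\Upsilon).
\]
\end{prop}

Here $\tood$ is convergence in distribution. The statement in \cite{DL} also presupposes that $\Upsilon$ exists. Since the conclusion implies consistency in probability, the proposition covers every sequence of maximizers for which the conclusion can hold.

Let $\Sigma_0$ be the matrix printed in \cite{DL}, which has $\lambda_j$ in place of $Z_j$. Independence of $X$ and $Z$ gives
\begin{equation}\label{eq:gap}
\Sigma=\Sigma_0+\Var\Big(\sum_{j=1}^k\beta_j(Z_j-\lambda_j)\nabla S_{\theta_0}(j,X)\Big).
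\end{equation}
The printed formula is therefore correct exactly when the last term vanishes, as it does for nonrandom selection.

\section{Robustness of $\hat\theta_n$}\label{sec:robust}

In this section the data come from an arbitrary distribution $P$ on $\mathcal X$, and $\theta_0\in\Theta$ is a maximizer of $M(\theta)=\E m_\theta(X,Z)$. Up to an additive constant, $-M$ is the weighted sum of conditional Kullback--Leibler divergences used in \cite{DL}. Write $\psi=\nabla m_{\theta_0}$.

\begin{prop}\label{prop:rcons}
Let $p_\theta(x)$ be continuous in $\theta$, and suppose that
\begin{equation}\label{eq:sep}
\sup_{\|\theta-\theta_0\|\ge\eta}M(\theta)<M(\theta_0)\qquad\text{for every }\eta>0.
\end{equation}
With probability 1, every sequence $\theta_n\in L_n$ converges to $\theta_0$, and $\scl_n$ attains its maximum over $\Theta$ for all large $n$.
\end{prop}

When $P=p_{\theta_0}$, Lemma~\ref{lem:id} shows that \eqref{eq:sep} is the same as separation in Definition~\ref{def:id}.

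\begin{prop}\label{prop:rnormal}
Let $p_\theta(x)$ be twice continuously differentiable in $\theta$, and suppose that the matrix $H$, now defined as $-\E\nabla^2m_{\theta_0}(X,Z)$, is invertible. Every consistent maximizer satisfies
\begin{equation}\label{eq:linear}
\sqrt n\,(\hat\theta_n-\theta_0)=H^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(X^{(i)},Z^{(i)})+o_P(1)
\tood N\big(0,H^{-1}\E(\psi\psi^\top)H^{-1}\big).
\end{equation}
If $p_\theta(x)$ has three continuous derivatives and, almost surely, $\hat\theta_n$ is eventually a maximizer and tends to $\theta_0$, then the remainder tends to 0 almost surely.
\end{prop}

\section{Stochastic Composite Likelihood for Markov Random Fields}\label{sec:mrf}

For the models that motivate \cite{DL}, neither separation nor invertibility has to be assumed.

\begin{prop}\label{prop:mrf}
Let $\mathcal X$ be a product of $m$ finite sets, and let $p_\theta(x)\propto\exp(\theta^\top f(x))$ with $\theta\mapsto p_\theta$ injective. Suppose that each coordinate belongs to some $A_j$ for which $B_j=A_j^c$. Then every $\theta_0\in\Theta$ is separated, and the matrix $H$ in \eqref{eq:HS} is invertible.
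\end{prop}

The condition holds whenever the components include the full likelihood or the pseudo likelihood of some order. Global maximizers then exist for large $n$, are strongly consistent, and have asymptotic variance $\Upsilon\Sigma\Upsilon$.

\section{Examples}\label{sec:examples}

Both examples satisfy all the hypotheses of Propositions 1 and 2 of \cite{DL}. Each has one component, the full likelihood, with weight 1.

\subsection{The Variance of Random Selection}

Let $X\sim\mathrm{Ber}(\theta_0)$, $\Theta=(0,1)$ and $Z\sim\mathrm{Ber}(\lambda)$ with $0<\lambda<1$. For large $n$ the maximizer is the mean of the selected observations, so
\[
\sqrt n\,(\hat\theta_n-\theta_0)
=\frac{n^{-1/2}\sum_iZ^{(i)}(X^{(i)}-\theta_0)}{n^{-1}\sum_iZ^{(i)}}
\tood N\Big(0,\frac{\theta_0(1-\theta_0)}{\lambda}\Big).
\]
This agrees with Proposition~\ref{prop:normal}. In contrast, $\Upsilon\Sigma_0\Upsilon=\theta_0(1-\theta_0)$, however much of the sample is discarded.

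\subsection{Identifiability Without Consistency}

On $\mathcal X=\{-1,1\}^2$, take $Z=1$, $\Theta=(-\pi,\pi)$, $\theta_0=0$ and
\[
p_\theta(x)=\tfrac14(1+ux_1)(1+vx_2),\qquad (u,v)=\tfrac12(\sin\theta,\sin2\theta).
\]
The model is positive, smooth and identifiable, with Fisher information $5/4$ at 0. If $a,b$ are the sample means of the two coordinates, then
\[
\scl_n(\theta)-\scl_n(0)=a\artanh u+b\artanh v+\tfrac12\log\big((1-u^2)(1-v^2)\big).
\]
The points $(u,v)$ fill a compact figure eight, so a maximizer always exists. The curve is invariant under a change of sign of either coordinate, so every maximizer has $au\ge0$ and $bv\ge0$.

Suppose that $ab<0$. Then every maximizer has $uv=\frac12\sin^2\theta\cos\theta\le0$. Also, $\theta=0$ is not a maximizer, because the display is positive at points of the curve near the origin with the signs of $(a,b)$. Hence every maximizer has $|\theta|\ge\pi/2$. The probability that $ab<0$ tends to $1/2$, so the estimator is not consistent even in probability.

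\section{Discussion}

On a finite sample space, the increment of the scl function is a random linear function of the log probability ratios minus a fixed convex function of them. The growth of the convex term gives consistency, and its curvature at zero gives normality. The selection policy enters only through the mean and covariance of the cell frequencies. By \eqref{eq:gap}, a comparison of policies should take account of the covariance of $Z$ as well as its mean.

\appendix
\section{Proofs}\label{sec:proofs}

The main result is proved by Lemma~\ref{lem:id} and the proofs of Propositions \ref{prop:cons} and \ref{prop:normal}. Let $P$ be the law of the data. For each cell $(j,x)$ put
\begin{gather*}
w(j,x)=\beta_j\lambda_jP(x),\qquad t_\theta(j,x)=S_\theta(j,x)-S_{\theta_0}(j,x),\\
\delta_n(j,x)=\frac{\beta_j}{n}\sum_{i=1}^nZ^{(i)}_j\,1\{X^{(i)}=x\}-w(j,x).
\end{gather*}
Sums without an index run over the finitely many cells with $w>0$; the other cells are almost surely empty. Let $w_*$ be the least positive value of $w$, and let $\varepsilon_n=\sum|\delta_n|$. By the strong law and the central limit theorem, $\varepsilon_n\to0$ almost surely and $\varepsilon_n=O_P(n^{-1/2})$. The definitions give
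\begin{equation}\label{eq:split}
\scl_n(\theta)-\scl_n(\theta_0)=\sum\delta_nt_\theta-\Delta(\theta),
\qquad\text{where}\quad \Delta(\theta)=-\sum w\,t_\theta=M(\theta_0)-M(\theta).
\end{equation}

\begin{lem}\label{lem:id}
If $P=p_{\theta_0}$, then $\Delta(\theta)=\sum w\,\rho(t_\theta)$, where $\rho(t)=e^t-1-t$.
\end{lem}

\begin{proof}
For each $j$,
\begin{equation}\label{eq:norm}
\sum_xp_{\theta_0}(x)\,e^{t_\theta(j,x)}
=\sum_{x_{B_j}}p_{\theta_0}(x_{B_j})\sum_{x_{A_j}}p_\theta(x_{A_j}\mid x_{B_j})=1.
\end{equation}
Hence $\sum w\,(e^{t_\theta}-1)=0$. Add this to $\Delta(\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
Work on the event $\varepsilon_n\to0$.

(a) Let $\tau_n$ be an entry of $t_{\theta_n}$ of largest absolute value. Since $\theta_n\in L_n$ and $\rho\ge0$, equation \eqref{eq:split} and Lemma~\ref{lem:id} give
\[
w_*\,\rho(\tau_n)\le\Delta(\theta_n)\le\sum\delta_nt_{\theta_n}\le\varepsilon_n|\tau_n|.
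\]
The function $\rho$ is convex and vanishes only at 0, so $\rho(t)/|t|\ge\min\{\rho(\eta),\rho(-\eta)\}/\eta>0$ whenever $|t|\ge\eta>0$. Therefore $\tau_n\to0$.

(b) By (a), continuity and identifiability, $\theta_0$ is the only possible limit point of $(\theta_n)$ in $\Theta$. So the sequence converges to $\theta_0$ if it stays in a compact subset. Conversely, a convergent sequence together with its limit is compact.

(c) Convergence follows from (a) and separation. As it holds for every choice of $\theta_n\in L_n$, the sets $L_n$ eventually lie in a fixed closed ball in $\Theta$ centered at $\theta_0$. A maximizer over that ball exists by continuity, and is then a maximizer over $\Theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Let $s=\nabla S_{\theta_0}$ and $\psi=\nabla m_{\theta_0}$. Differentiating \eqref{eq:norm} at $\theta_0$ gives $\E s(j,X)=0$, so $\E\psi=0$ and $H=\sum w\,ss^\top$. We use the norm $|h|=(h^\top Hh)^{1/2}$ on $\R^r$. Since $\rho(t)=t^2/2+o(t^2)$, differentiability and Lemma~\ref{lem:id} give
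\begin{equation}\label{eq:local}
t_{\theta_0+h}=s^\top h+o(|h|),\qquad \Delta(\theta_0+h)=\tfrac12|h|^2+o(|h|^2)\qquad(h\to0).
\end{equation}
These expansions do not involve the data. By the central limit theorem,
\[
u_n:=H^{-1}\sum\delta_ns=H^{-1}\frac1n\sum_{i=1}^n\psi(X^{(i)},Z^{(i)})
\quad\text{satisfies}\quad \sqrt n\,u_n\tood N(0,H^{-1}\Sigma H^{-1}).
\]
Substitute \eqref{eq:local} in \eqref{eq:split} and complete the square:
\begin{equation}\label{eq:square}
\scl_n(\theta_0+h)-\scl_n(\theta_0)=\tfrac12|u_n|^2-\tfrac12|h-u_n|^2+o\big(\varepsilon_n|h|+|h|^2\big)
\end{equation}
as $h\to0$, uniformly in $n$ and in the sample.

Both $h_n=\hat\theta_n-\theta_0$ and $u_n$ tend to 0 in probability. With probability tending to 1, the value of \eqref{eq:square} at $h_n$ is at least its value at $u_n$. As $\varepsilon_n$ and $u_n$ are $O_P(n^{-1/2})$, it follows that
\[
|h_n-u_n|^2\le o_P(1)\big(|h_n|^2+n^{-1}\big)\le o_P(1)\big(|h_n-u_n|^2+n^{-1}\big).
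\]
Thus $\sqrt n\,(h_n-u_n)\to0$ in probability, and Slutsky's lemma applies.
\end{proof}

This completes the proof of the main result. We turn to the statements of Sections \ref{sec:robust} and \ref{sec:mrf}.

\begin{proof}[Proof of Proposition~\ref{prop:rcons}]
Since $S_\theta\le0$, every entry of $t_\theta$ is at most $b=\max(-S_{\theta_0})\ge0$, and so $|t_\theta|\le2b-t_\theta$. For $\theta_n\in L_n$, equation \eqref{eq:split} gives
\[
0\le\Delta(\theta_n)\le\frac{\varepsilon_n}{w_*}\sum w\,|t_{\theta_n}|
\le\frac{\varepsilon_n}{w_*}\Big(2b\sum w+\Delta(\theta_n)\Big).
\]
On the event $\varepsilon_n\to0$ this forces $\Delta(\theta_n)\to0$, and \eqref{eq:sep} gives $\theta_n\to\theta_0$. The maximum is attained by the argument for Proposition~\ref{prop:cons}(c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rnormal}]
The point $\theta_0$ is an interior maximum of $M$. Hence $\E\psi=\nabla M(\theta_0)=0$, and the invertible matrix $H=-\nabla^2M(\theta_0)$ is positive definite. Taylor's theorem gives \eqref{eq:local}. From there the proof of Proposition~\ref{prop:normal} applies unchanged, with $\Sigma=\E(\psi\psi^\top)$, and yields \eqref{eq:linear}.

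With three continuous derivatives, the error in \eqref{eq:square} is $O(\varepsilon_n|h|^2+|h|^3)$. Put $d_n=|h_n-u_n|$ and note that $u_n=O(\varepsilon_n)$. The same comparison gives $d_n^2=O(d_n^3+\varepsilon_n^3)$ almost surely. Since $d_n\to0$, we get $d_n=O(\varepsilon_n^{3/2})$. Hoeffding's inequality and the Borel--Cantelli lemma give $\varepsilon_n=O(\sqrt{(\log n)/n})$, so $\sqrt n\,d_n\to0$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mrf}]
Let $x,x'$ differ in one coordinate. Choose $j$ such that this coordinate lies in $A_j$ and $B_j=A_j^c$. The conditional normalizers at $x$ and $x'$ agree, so
\begin{equation}\label{eq:mrf}
t_\theta(j,x)-t_\theta(j,x')=(\theta-\theta_0)^\top\big(f(x)-f(x')\big).
\end{equation}
These differences $f(x)-f(x')$ span $\R^r$. Otherwise, because single coordinate changes connect $\mathcal X$, some $v\ne0$ would make $v^\top f$ constant. Then $p_{\theta_0+\eta v}=p_{\theta_0}$ for small $\eta$, contrary to injectivity.

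By \eqref{eq:mrf}, $t_{\theta_n}\to0$ therefore implies $\theta_n\to\theta_0$, which is separation. Differentiating \eqref{eq:mrf} shows that the vectors $s(j,x)=\nabla S_{\theta_0}(j,x)$ also span $\R^r$. Hence $H=\sum w\,ss^\top$ is positive definite.
\end{proof}

\end{document}
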